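# Logistic Regression: Tight Bounds for Optimization Methods of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard argument for the logistic loss is that its smoothness admits fast second-order solvers. We determine how fast an iterative solver can be. For predictors of norm at most $D$ and accuracy $\epsilon\le 1/\mathrm{poly}(D)$, the optimal dimension-free number of iterations is
$$\log(1/\epsilon)+\big(D\log(1/\epsilon)\big)^{2/3},$$
up to powers of $\log D$ and $\log\log(1/\epsilon)$. An accelerated Newton method attains this bound. The lower bound holds for actual logistic regression objectives, against every randomized algorithm that receives in each iteration the exact expectations of polynomially many arbitrary functions of the data. It therefore covers derivatives of any fixed order and parallel queries. It also holds for multi-pass streaming algorithms. In the same model the hinge loss requires $\epsilon^{-\Omega(1)}$ iterations even at constant radius, so the two losses are exponentially separated.

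## 1 Introduction

Logistic models are usually fitted by sweeping over the data repeatedly. Each sweep computes a summary, such as a gradient and a Hessian, and the summary determines what the next sweep computes. The hope that few sweeps suffice is a main reason to prefer the smooth logistic loss to the hinge loss.

Hazan, Koren and Levy (2014) examined this preference in terms of samples. They showed that an algorithm that outputs a linear predictor of norm at most $D$ cannot attain a fast rate until the sample size is exponential in $D$. From this they suggested that second-order methods may perform poorly on logistic regression. Their statistical barrier was later bypassed by improper prediction (Foster et al., 2018; Mourtada and Gaïffas, 2022). Sample bounds, however, do not limit a solver that already has the data and can differentiate the objective exactly. This leaves the question: **how many iterations does logistic regression require, and does smoothness make it easier than the hinge loss?**

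Much is known about upper bounds. Write $\Lambda=\log(1/\epsilon)$. The logistic loss is generalized self-concordant (Bach, 2010), which lets trust-region Newton methods converge in $O(D\Lambda)$ iterations (Karimireddy et al., 2018). Carmon et al. (2020) accelerated this to $D^{2/3}\,\mathrm{poly}(\Lambda)$; see also Carmon et al. (2022) and Doikov (2023). To our knowledge, in all such bounds $D^{2/3}$ is multiplied by at least a full factor of $\Lambda$.

Lower bounds for second-order and higher-order methods concern larger classes of functions (Agarwal and Hazan, 2018; Arjevani et al., 2019; Garg et al., 2021; Tsedenov and Kovalev, 2026). So does the lower bound of Carmon et al. (2020) for ball oracles. These constructions rely on local information revealing nothing about undiscovered directions. A logistic objective is analytic, and its derivatives involve every example: already the Hessian at the origin gives the entire second-moment matrix. The lower bound for logistic regression of Ouyang and Squires (2021) concerns deterministic first-order methods.

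In this paper we show that, for $\epsilon\le1/\mathrm{poly}(D)$, the answer is
$$\widetilde\Theta\big(\Lambda+(D\Lambda)^{2/3}\big).$$
Throughout, the tilde hides powers of $\log(D\Lambda)$ and **not** of $\Lambda$. In terms of rates, the best error after $T$ iterations is $\exp(-\widetilde\Theta(T^{3/2}/D))$ for $T$ roughly between $D^{2/3}$ and $D^2$, and $\exp(-\widetilde\Theta(T))$ afterwards.

Hessians suffice for the upper bound. The lower bound allows the algorithm to compute any polynomial number of averages over the data per iteration, with infinite precision and unlimited computation. Thus higher derivatives, parallel queries, reweighting and surrogate losses cannot substantially improve on accelerated Newton.

| Problem | Previous | This paper |
|---|---|---|
| Logistic, upper bound | $D^{2/3}\,\mathrm{poly}(\Lambda)$ | $\widetilde O(\Lambda+(D\Lambda)^{2/3})$ [Thm. 9] |
| Logistic, lower bound for any order | larger function classes only | $\widetilde\Omega(\Lambda+(D\Lambda)^{2/3})$ [Cor. 6] |
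| Hinge with $D=3$, arbitrary statistics | — | $\epsilon^{-\Omega(1)}$ [Cor. 7] |

*Table 1: Number of iterations in the worst case over the dimension, for $\epsilon\le1/\mathrm{poly}(D)$.*

Our lower bounds hide a chain of examples among many similar ones, so that each iteration can uncover only one link. The counting argument is pointer chasing (Nisan and Wigderson, 1993). Arguments of this kind have given streaming lower bounds for graph distances (Feigenbaum et al., 2008) and low-dimensional linear programming (Guha and McGregor, 2008; Assadi et al., 2019). Chains with flat regions appear in Woodworth and Srebro (2016). The new ingredients are two embeddings of pointer chasing into logistic regression, in dimension only logarithmic in the number of pointers per layer, and a pivoting argument that bounds the information in exact real answers.

Section 2 gives the setting. Section 3 presents the lower bounds and Section 4 the algorithm. Section 5 contains the complete proofs of the lemmas, and Section 6 concludes.

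## 2 Setting and Background

### 2.1 Iterative Logistic Regression

Let $\ell(z)=\log(1+e^z)$ and $\sigma=\ell'$. Labels are absorbed into the instances. For a distribution $\mathcal D$ on the unit ball of $\mathbb R^n$, let
$$L(w)=\mathbf E_{x\sim\mathcal D}\,\ell(x\cdot w),\qquad \mathcal W=\{w:\|w\|\le D\}.$$
A point $w$ is an *$\epsilon$-solution* if $L(w)\le\min_{\mathcal W}L+\epsilon$.

An algorithm of *width $k$* works in rounds. In each round it chooses a bounded measurable function $\phi$ from the unit ball to $\mathbb R^k$ and receives the exact value $\mathbf E_{\mathcal D}\,\phi(x)$. Its choices and its output are measurable functions of its random bits and the earlier answers. For example, evaluating all derivatives of $L$ up to order $p$ at $Q$ points is one round of width at most $Q(n+1)^p$.

An algorithm *succeeds* if on every distribution it returns an $\epsilon$-solution with probability at least $2/3$. Our hard logistic instances are finitely supported and have a global minimizer in $\mathcal W$. The logistic lower bounds allow outputs anywhere in $\mathbb R^n$, while our algorithm outputs a point of $\mathcal W$.

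### 2.2 Streaming Logistic Regression

A *$k$-bit streaming algorithm* makes passes over a list of weighted examples in a fixed order. It carries only $k$ bits from one entry to the next, and has free access to a random string. We count a pass as a round.

Lower bounds here require $\epsilon$ to be small in terms of $k$, because storing a random sample of $O(D^2/\epsilon^2)$ examples solves the problem in one pass.

### 2.3 Information-theoretic Tools

Fix an integer $N\geq1$, an even integer $M$, and finitely supported measures $\mu_0\ne0$ and $\mu_{i,a,a'}$ on the unit ball. The associated *layered family* consists of the distributions
$$\mathcal D\ \propto\ \mu_0+\sum_{i=1}^N\sum_{a=1}^M\omega_{i,a}\,\mu_{i,a,f_i(a)},$$
where $f_i:[M]\to[M]$ and $\omega_{i,a}\in[1,2]$ are arbitrary. The *path* of a member is $a_0=1$, $a_i=f_i(a_{i-1})$. Its *sign* is $\chi=(-1)^{a_N}$.

**Theorem 1.** *Suppose $M\ge50N^3(k+1)\log(5M^3)$. An algorithm of width $k$, or a $k$-bit streaming algorithm, that determines $\chi$ with probability at least $2/3$ on every member of a layered family needs at least $N$ rounds.*

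The proof is in Appendix A.

We also use nearly orthogonal codes. For an integer $h\ge1$ and $d=\lceil4096h^2\log M\rceil$, Hoeffding's inequality and a union bound give vectors $\xi_1,\dots,\xi_M\in\{\pm d^{-1/2}\}^d$ with
$$|\xi_a\cdot\xi_{a'}|\le\frac1{32h}\qquad(a\ne a').\tag{1}$$

## 3 Lower Bounds for Logistic Regression

Section 3.1 gives the term $(D\Lambda)^{2/3}$, Section 3.2 gives the term $\Lambda$, and Section 3.3 draws consequences. Below, $C$ and $c$ denote large and small positive absolute constants.

Both constructions use blocks of variables $u_0,\dots,u_{N-1}\in\mathbb R^d$ and $u_N\in\mathbb R$. Define
$$p_i(a)=\xi_a\cdot u_i\quad(i<N),\qquad p_N(a)=(-1)^au_N.$$
Let $\psi(z)=\ell(z)+\ell(-z)$. Then $\psi'(z)=\tanh(z/2)$, and $\psi''\ge1/3$ on $[-1,1]$.

### 3.1 Lower Bound in Terms of the Radius

**Theorem 2.** *Let $D\ge\max\{2,C\log(kD)\}$, $\epsilon\le(kD)^{-C}$ and $n\ge D^2$. Every successful algorithm of width $k$, and every successful $k$-bit streaming algorithm, needs*
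$$T\ \ge\ c\,\min\left\{\Big(\frac{D\Lambda}{\log(kD)}\Big)^{2/3},\ \Big(\frac{D}{\log(kD)}\Big)^{2}\right\}$$
*rounds.*

Informally, each pointer $a\mapsto f_i(a)$ becomes an example that acts like a slack rope between $p_{i-1}(a)$ and $p_i(f_i(a))$. A constant force pulls on $p_0(1)$. The ropes along the path tighten and carry the force to $u_N$, whose sign then equals $\chi$. All other ropes stay slack.

Each link also acts as a lever of ratio $1+1/h$. This keeps every block at norm $O(h\log M)$, at the price of weakening the force by about $e^{-N/h}$ overall. Balancing $h\sqrt N\log M\approx D$ against $N/h\approx\Lambda$ gives the theorem.

> **Construction 1.** Let $M\ge100$ be even and $1\le N,h\le M$. Put $\alpha=1+1/h$, $r=20\log M$ and $\kappa=M^{-4}$. For $w=(u_0,\dots,u_N,b)$ with $b\in\mathbb R$, let $G(w)$ be the sum of the following terms.
>
> - *Links:* $\alpha^{-i}\omega_{i,a}\,\ell\big(\alpha p_{i-1}(a)-p_i(f_i(a))-b\big)$ for $i\in[N]$, $a\in[M]$.
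> - *Pull:* $\kappa^{-1}\ell(-\kappa p_0(1))$.
> - *End:* $\alpha^{-N}\psi(u_N)$.
> - *Pin:* $P(b)=16hr\,[\ell(\tfrac b{2r})+3\ell(-\tfrac b{2r})]$.
> - *Ridge:* $\alpha^{-i}\psi(\kappa u_i[j])$ for $0\le i<N$, $j\in[d]$.
>
> Set $L(w)=G(w/3)/Z$, where $Z$ is the sum of the coefficients of all logistic terms.

Every linear form above has norm at most $3$. Hence $L$ is a logistic regression objective, and the underlying distributions form a layered family.

**Lemma 3.** *In Construction 1, $L$ has a global minimizer of norm at most $360h\sqrt N\log M$. Every $w$ with $\chi u_N\le0$ has $L(w)-\min L>e^{-N/h}M^{-7}$.*

*Proof (sketch).* Use the arguments of the links on the path as coordinates. On a suitable box, $G$ is separable up to a small error, and its gradient points outward on every face. The minimizer therefore lies in the box, where $\chi u_N\ge1/2$. The complete proof is in Section 5.1. ∎

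*Proof of Theorem 2.* Let $M$ be the smallest even integer at least $(kD)^{10}$, and put $\Delta=D/(360\log M)$. For large $C$ we have $\Delta\ge1$ and $\Lambda\ge14\log M\ge64$. Choose
$$h=\big\lceil(2\Delta^2/\Lambda)^{1/3}\big\rceil,\qquad N=\lfloor\Delta^2/h^2\rfloor.$$
Then $\Delta^2/h^2\ge\min\{\Delta^2,(\Delta\Lambda)^{2/3}/7\}\ge1$. Consequently
$$N\ge\tfrac1{14}\min\{\Delta^2,(\Delta\Lambda)^{2/3}\},\qquad h\sqrt N\le\Delta,\qquad N/h\le\Lambda/2.$$

The dimension $Nd+2$ is at most $D^2$, and we pad the instances with zeros. By Lemma 3, a global minimizer lies in $\mathcal W$. Since $e^{-N/h}M^{-7}\ge\epsilon$, every $\epsilon$-solution reveals $\chi$. Finally, $N\le D^2$ implies the hypothesis of Theorem 1, so $T\ge N$. ∎

### 3.2 Lower Bound on the Unit Ball

On a fixed problem with a nondegenerate minimizer, Newton's method converges quadratically near that minimizer. The next theorem rules out a dimension-free guarantee of this kind for methods of any order, even when $D=1$.

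**Theorem 4.** *Let $D\ge1$, $\Lambda\ge\max\{2,C\log^3(k\Lambda)\}$ and $n\ge\Lambda$. Every successful algorithm of width $k$, and every successful $k$-bit streaming algorithm, needs $T\ge c\Lambda/\log^3(k\Lambda)$ rounds.*

On the unit ball the loss has no nearly flat part, so the links cannot be slack. Instead we combine sigmoids with cancelling coefficients into a switch. We show in Section 5.2 that there is a finite sum $s(z)=\sum_lc_l\,\sigma(\beta_lz)$ with $0\le\beta_l\le1/M$ such that
$$|s|\le M^{-2}\ \text{on }[-\tfrac14,\tfrac14],\qquad|s-1|\le M^{-2}\ \text{on }[\tfrac34,3],\qquad\Gamma:=1+\sum_l|c_l|\le e^{O(\log^3M)}.\tag{2}$$

> **Construction 2.** Let $M$ be a sufficiently large even integer and $1\le N\le M$. Use the code (1) with $h=1$, and put $\eta=1/(M^2\Gamma)$. For $w=(u_0,\dots,u_N)$, let $G(w)$ be the sum of the following terms.
>
> - *Links:* $\eta^{2i-1}\omega_{i,a}|c_l|\,\ell\big(\beta_lp_{i-1}(a)-\eta\,\mathrm{sgn}(c_l)\,p_i(f_i(a))\big)$ for $i\in[N]$, $a\in[M]$ and all $l$.
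> - *Pull:* $2\eta^{-1}\ell(-\eta p_0(1))$.
> - *Ridge:* $2\eta^{2i-2}\psi(\eta u_i[j])$ for $0\le i\le N$ and every coordinate $j$ of $u_i$.
>
> Set $L(w)=G(Mw/2)/Z$, with $Z$ the sum of the coefficients as before.

Every linear form in $G$ has norm at most $2/M$, so this is again a layered family.

**Lemma 5.** *In Construction 2, $L$ has a global minimizer of norm at most $1$. Every $w$ with $\chi u_N\le0$ has $L(w)-\min L>\exp(-C_0N\log^3M)$, for an absolute constant $C_0$.*

The proof is in Section 5.2.

*Proof of Theorem 4.* Let $M$ be the smallest even integer at least $(k\Lambda)^{10}$, and let $N=\lfloor\Lambda/(C_0\log^3M)\rfloor\ge1$. Taking $C_0$ large enough, the dimension $Nd+1$ is at most $\Lambda$. By Lemma 5, every $\epsilon$-solution reveals $\chi$. Since $N\le\Lambda$, Theorem 1 applies and gives $T\ge N$. ∎

### 3.3 Methods of Any Order, the Hinge Loss, and Separation

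**Corollary 6.** *For every integer $p\geq1$ there is $C_p$ such that the following holds. Let $D\ge2$, $\epsilon\le D^{-C_p}$ and $n=\lceil D^2+\Lambda\rceil$. Every successful algorithm of width $n^p$, or with $n^p$ bits of streaming memory, needs*
$$\Omega_p\!\left(\frac{\Lambda+(D\Lambda)^{2/3}}{\log^4(D\Lambda)}\right)\ \text{rounds.}$$

*Proof.* With $k=n^p$ we have $\log(kD\Lambda)=O_p(\log(D\Lambda))$. For large $C_p$ we also have $\Lambda\ge C\log(kD)$.

If $\Lambda\le D^2$ and $D\ge C\log(kD)$, then $\Lambda\le(D\Lambda)^{2/3}\le D^2$, and Theorem 2 gives the claim. Otherwise $D\le\Lambda$ and $(D\Lambda)^{2/3}=O(\Lambda\log(kD))$. In that case $\log(k\Lambda)=O_p(\log\Lambda)$, so Theorem 4 applies and gives the claim. ∎

At constant radius, logistic regression takes $O(\log(1/\epsilon))$ trust-region Newton steps. The hinge loss is exponentially harder.

**Corollary 7.** *For every $p$ there is $c_p>0$ such that, for all sufficiently small $\epsilon$, the following holds in some dimension $n\le1/\epsilon$. Minimizing $\mathbf E\,(1+x\cdot w)_+$ over the ball of radius $3$ to accuracy $\epsilon$, with width $n^p$, requires $\epsilon^{-c_p}$ rounds.*

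*Proof.* Let $\mathcal D$ be a logistic instance with a global minimizer $w^*$ of norm at most $D$. Let $\zeta$ be an independent standard logistic random variable, clipped to $[-3D,3D]$. For $|z|<3D$, the derivative of $\mathbf E(z+\zeta)_+$ is $\sigma(z)$.

Form a hinge instance with one extra coordinate:
$$x'=\begin{cases}(\tfrac12,\,0)&\text{with probability }3/7,\\(-\tfrac14,\,0)&\text{with probability }3/7,\\(\tfrac12-\tfrac{\zeta}{24D},\ \tfrac x{12}),\ x\sim\mathcal D&\text{with probability }1/7.\end{cases}$$
A round on this instance can be simulated by a round of the same width on $\mathcal D$.

Let $H(b,u)$ be the hinge risk. For $|b|\le3$, the first two atoms contribute $\frac3{28}|b+2|$ plus a constant. The remaining part is $\frac5{56}$-Lipschitz in $b$. Thus $H(-2,u)\le H(b,u)$. Moreover,
$$H(-2,u)=\frac{L(Du)}{84D}+\text{const}\qquad(\|u\|\le3).$$
The point $(-2,w^*/D)$ is feasible. So an $\epsilon$-solution $(b,u)$ of the hinge problem gives an $84D\epsilon$-solution $Du$ of the logistic problem.

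Apply Theorem 2 in dimension $\lceil D^2\rceil$, with $D$ a sufficiently small power of $1/\epsilon$. It gives $\Omega(D^{2/3})$ rounds. ∎

The same tools determine the number of rounds needed for the Perceptron problem. Kornowski and Shamir (2025) obtained the same exponent in a different model, that of deterministic matrix-vector queries.

**Corollary 8.** *Suppose $\mathcal D$ is finitely supported, every atom has mass at least $1/m$, and some unit vector $w$ has $x\cdot w\le-\gamma$ on the support, where $\gamma\le c$. A strict separator can be found in $O(\gamma^{-2/3}\log^{7/3}(m/\gamma))$ second-order rounds. Any algorithm of width $k$ needs $\Omega(\gamma^{-2/3})$ rounds, already for $m=\mathrm{poly}(k/\gamma)$ and $n=O(\gamma^{-2}\log(k/\gamma))$.*

*Proof.* Apply Theorem 9 below with $D=\log(4m)/\gamma$ and $\epsilon=1/(4mD)$. The output has loss at most $1/(2m)<(\log2)/m$, so it separates.

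For the lower bound, use the code (1) with $h=N$, and let all of $u_0,\dots,u_N$ lie in $\mathbb R^d$. The instances are one half of the linear forms
$$\xi_a\cdot u_{i-1}-\xi_{f_i(a)}\cdot u_i-b,\qquad b-\frac{\xi_1\cdot u_0}{N+1},\qquad\xi_a\cdot u_N-b\quad(a\text{ odd}),$$
with weights $\omega_{i,a}$, $1$ and $1$ respectively.

If $a_N$ is odd, add the $N$ forms on the path, $N+1$ times the second form, and the third form for $a=a_N$. The sum is zero, so no separator exists. If $a_N$ is even, the point $b=1$, $u_i=4N\xi_{a_i}$ makes every form at most $-3/4$ and has norm at most $6N^{3/2}$. The margin is then at least $1/(16N^{3/2})$.

One extra round tests whether the output separates, and so determines $\chi$. Apply Theorem 1 with $N=\lfloor(16\gamma)^{-2/3}\rfloor$. ∎

## 4 Upper Bound for Second-order Methods

**Theorem 9.** *Let $D\ge2$ and $\epsilon\le1/D$. In any dimension, Algorithm 1 returns an $\epsilon$-solution in $\mathcal W$ after*
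$$O\Big(\big(\Lambda+(D\Lambda)^{2/3}\big)\log(D\Lambda)\Big)$$
*evaluations of $L$, $\nabla L$ and $\nabla^2L$.*

The outer loop is the contracting proximal method of Doikov and Nesterov (2020), which Doikov (2023) applied to this function class. As in Kovalev and Gasnikov (2022), we fix its schedule in advance and amortize the inner work.

> **Algorithm 1: Accelerated Newton.**
>
> Set $\theta=\min\{\frac12,(\Lambda/D^2)^{1/3}\}$, $J=\lceil4\Lambda/\theta\rceil$, $\delta=(\frac{\theta}{8J})^2$, $A_j=(1-\theta)^{-j}$ and $w_0=v_0=0$.
>
> For $j=0,\dots,J-1$:
>
> 1. Let $y_j=(1-\theta)w_j+\theta v_j$, $\ \mathcal W_j=(1-\theta)w_j+\theta\mathcal W$, and $F_j(w)=\theta^2A_{j+1}L(w)+\frac12\|w-y_j\|^2$.
> 2. For $\rho=1,2,4,\dots$:
>    - Let $\mathcal C=\{w\in\mathcal W_j:\|w-y_j\|\le\rho\}$, and start from $w=y_j$.
>    - Find $u$ minimizing $\nabla F_j(w)\cdot u+\frac34u^\top\nabla^2F_j(w)u$ subject to $w+u\in\mathcal C$ and $\|u\|\le1$. If $F_j(w)-F_j(w+u)>\delta/(6\rho)$, replace $w$ by $w+u$ and repeat this step.
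>    - If $\|w-y_j\|\le\rho/2$, set $w_{j+1}=w$ and leave the loop over $\rho$.
> 3. Set $v_{j+1}=(w_{j+1}-(1-\theta)w_j)/\theta$.
>
> Output $w_J$.

The subproblems $F_j$ may have condition number polynomial in $1/\epsilon$, so a direct analysis pays a factor $\Lambda$ for each of them. The new observation is that the extrapolated point $y_j$ is already a warm start.

**Lemma 10.** *Suppose $z,w,w'\in\mathcal W$ are $\eta$-solutions, and $y=w+\beta(w-w')$ with $\beta\in[0,1]$. Then*
$$L(y)-L(z)\le675\,D^2\eta\,e^{\|y-z\|}.$$

*Proof of Theorem 9 (sketch).* Let $m_j$ be the distance from $y_j$ to the minimizer of $F_j$ on $\mathcal W_j$. A potential argument gives convergence and $\sum_jm_j^2\le4\theta^2D^2$. By Lemma 10, subproblem $j$ takes $O((1+m_j^2)\log(D\Lambda))$ Newton steps. The choice of $\theta$ balances $J$ against $\theta^2D^2$. The complete proof is in Section 5.4. ∎

## 5 Proofs

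### 5.1 Proof of Lemma 3

We work with $G$. Note that $92\le r\le M$ and $\sum_{i\ge1}\alpha^{-i}=h$.

**Step 1: Coordinates.** Define
$$t_i=p_i(a_i),\qquad z_i=\alpha t_{i-1}-t_i-b,\qquad u_i^\perp=u_i-t_i\xi_{a_i}\quad(i<N).$$
Then $t_N=\chi u_N$, and
$$t_j=\alpha^{j-N}t_N+\sum_{i>j}\alpha^{j-i}(z_i+b).\tag{3}$$
So $b$, $z_1,\dots,z_N$, $t_N$ and the vectors $u_i^\perp\perp\xi_{a_i}$ form a linear coordinate system. Let $\mathcal K$ be the set on which
$$r\le b\le3r,\qquad|z_i|\le2,\qquad\tfrac12\le t_N\le2,\qquad\|u_i^\perp\|\le1.$$
On $\mathcal K$ we have $0\le z_i+b\le4r$. Backward induction in $t_{i-1}=(t_i+z_i+b)/\alpha$ gives $0\le t_i\le4hr\le4M^2$.

**Step 2: The links off the path are negligible on $\mathcal K$.** By (1), $|p_i(a)|\le r/8+1$ for $a\ne a_i$ and $i<N$. Together with $t_i\ge0$ and $|u_N|\le2$, this gives $-p_i(a)\le r/8+1$ for all $i$ and $a$. A link with $a\ne a_{i-1}$ therefore has argument at most
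$$3(r/8+1)-r\le-r/2,$$
where $\sigma\le M^{-10}$. The total gradient of these links with respect to $u_j$ has norm at most $4M^{-9}\alpha^{-j}$.

Let $R$ be the sum of these links, the ridge terms, the pull, and $t_0/2$. The derivative of the last two with respect to $t_0$ is $\frac12-\sigma(-\kappa t_0)$, of size at most $\kappa t_0/4\le M^{-2}$. The ridge gradient in block $j$ has norm at most $\alpha^{-j}\kappa^2\|u_j\|/2$. Hence, in the original coordinates,
$$\|\nabla_{u_j}R\|\le2M^{-2}\alpha^{-j},\qquad|\partial_bR|\le M^{-2}.$$
By (3), the chain rule and $N\le M$, in the new coordinates
$$|\partial_{z_i}R|\le0.1\,\alpha^{-i},\qquad|\partial_{t_N}R|\le0.1\,\alpha^{-N},\qquad|\partial_bR|\le0.1\,h.$$

**Step 3: The minimizer lies inside $\mathcal K$.** Write $\omega_i=\omega_{i,a_{i-1}}$. Using (3) for $t_0$,
$$G=\sum_{i=1}^N\alpha^{-i}\Big(\omega_i\ell(z_i)-\frac{z_i}2\Big)+\alpha^{-N}\Big(\psi(t_N)-\frac{t_N}2\Big)+P(b)-\frac b2\sum_{i=1}^N\alpha^{-i}+R.$$
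We check that the outward derivative is positive on every face of $\mathcal K$.

- $\alpha^i\partial_{z_i}G$ is within $0.1$ of $\omega_i\sigma(z_i)-\frac12$. This exceeds $0.38$ at $z_i=2$ and is below $-0.26$ at $z_i=-2$.
- $\alpha^N\partial_{t_N}G$ is within $0.1$ of $\tanh(t_N/2)-\frac12$. This exceeds $0.26$ at $t_N=2$ and is below $-0.25$ at $t_N=\frac12$.
- $\partial_bG$ is within $0.6h$ of $P'(b)=8h\,\frac{e^{b/2r}-3}{e^{b/2r}+1}$. This exceeds $2h$ at $b=3r$ and is below $-2h$ at $b=r$.
- Only the ridge and the links off the path depend on $u_i^\perp$. The ridge gradient at $t_i\xi_{a_i}$ is parallel to $\xi_{a_i}$, because $\psi'$ is odd and the coordinates of $\xi_{a_i}$ have equal magnitude. On $\mathcal K$ the ridge is $\frac13\alpha^{-i}\kappa^2$-strongly convex in $u_i$. So when $\|u_i^\perp\|=1$, the outward derivative is at least $\alpha^{-i}(\frac13M^{-8}-4M^{-9})>0$.

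A minimizer $w^*$ of $G$ on $\mathcal K$ is therefore interior, and by convexity it is a global minimizer. Also,
$$\|w^*\|^2\le9r^2+N(16h^2r^2+1)+4\le36Nh^2r^2.$$
Thus $3w^*$ minimizes $L$ and has the stated norm.

**Step 4: The gap.** Since $\nabla G(w^*)=0$, the difference $G(w)-G(w^*)$ is the sum of the Bregman divergences of all terms, and each is nonnegative. If $t_N\le0$, the end term alone contributes
$$\alpha^{-N}\int_{t_N}^{t_N^*}(z-t_N)\psi''(z)\,dz\ \ge\ \alpha^{-N}\int_0^{1/2}\frac z3\,dz\ \ge\ \frac{e^{-N/h}}{24}.$$
Finally, $Z\le2NM+M^4+2+64hr+2Nd\le M^6$, and $24<M$. ∎

### 5.2 Proof of Lemma 5

**Step 1: The switch (2).** Let $g(z)=\mathrm{sgn}(z)\mathbf 1\{|z|\ge\frac12\}$. For $|z|\le3$, let $B(z)=\mathbf E\,g(\bar Y)$, where $\bar Y$ is the average of $m$ independent $\pm3$-valued variables with mean $z$.

This is an odd polynomial of degree at most $m$. Expanding the binomial probabilities shows that its absolute coefficients sum to at most $(4/3)^m$. By Hoeffding's inequality, for some $m=O(\log M)$ it satisfies the first two conditions of (2) with error $M^{-2}/2$.

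We replace each monomial of $B$ by sigmoids. For odd $j\le m$ and $|z|\le3$, the mean value theorem for finite differences gives
$$\sum_{l=0}^j(-1)^{j-l}\binom jl\sigma(l\beta z)=(\beta z)^j\sigma^{(j)}(z'),\qquad|z'|\le3m\beta.$$
The odd derivatives of $\tanh$ at zero are nonzero integers, so $|\sigma^{(j)}(0)|\ge2^{-j-1}$. Also $|\sigma|\le1$ on the strip $|\mathrm{Im}\,z|\le1$, so Cauchy's estimate gives $|\sigma^{(j+1)}|\le(j+1)!$ on $\mathbb R$.

Dividing the sum by $\beta^j\sigma^{(j)}(0)$ therefore approximates $z^j$ within $\beta e^{O(m\log m)}$, using coefficients of total size at most $2^{2m+1}\beta^{-m}$. Choosing $\beta=\exp(-C\log^2M)$ proves (2).

**Step 2: The minimizer.** In block $N$, read $\xi_a$ as $(-1)^a$. Let $\bar u_0=\xi_1$ and $\bar u_i=\omega_{i,a_{i-1}}\xi_{a_i}$. Let $\mathcal K$ be the set on which $\|u_i-\bar u_i\|\le\frac18$ for all $i$.

On $\mathcal K$ we have $\|u_i\|\le3$. For $i<N$ we also have $p_i(a_i)\in[\frac34,3]$, and $|p_i(a)|\le\frac14$ for $a\ne a_i$. The contributions to $\eta^{-2i}\nabla_{u_i}G$ are as follows.

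- The ridge gives $\frac2\eta\tanh(\eta u_i/2)=u_i+O(\eta)$, with $\tanh$ applied coordinatewise.
- For $i=0$, the pull gives $-\bar u_0+O(\eta)$.
- For $i\ge1$, the links of layer $i$ give, by (2),
$$-\sum_a\omega_{i,a}\,s(p_{i-1}(a))\,\xi_{f_i(a)}+O(M\Gamma\eta)=-\bar u_i+O(1/M).$$
- For $i<N$, the links of layer $i+1$ give a vector of norm at most $2M\Gamma\eta=2/M$.

Thus $\eta^{-2i}\nabla_{u_i}G=u_i-\bar u_i+O(1/M)$, which points outward on the boundary of $\mathcal K$ when $M$ is large. So $G$ has a global minimizer in $\mathcal K$. The corresponding minimizer of $L$ has norm at most $6\sqrt{N+1}/M\le1$.

**Step 3: The gap.** At the minimizer of $G$ we have $\chi u_N\ge7/8$. The ridge term of $u_N$ has second derivative at least $\frac23\eta^{2N}$ on $[-1,1]$. As in Section 5.1, $\chi u_N\le0$ then implies $G(w)-\min G\ge\eta^{2N}/4$. Since $Z\le\eta^{-3}$ and $\log(1/\eta)=O(\log^3M)$, the lemma follows. ∎

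### 5.3 Proof of Lemma 10

Since $|\ell'''|\le\ell''$ and $\|x\|\le1$, every restriction $g(s)=L(z+su)$ satisfies
$$g''(s)\le e^{\|u\||s-s'|}g''(s').\tag{4}$$

Take $u=w-z$, so that $\|u\|\le2D$. On $[0,1]$, the values of $g$ lie in an interval of length $\eta$. Each $s\in[0,1]$ belongs to a subinterval of length $1/(2D)$, on which $g''\ge g''(s)/e$ by (4). The second difference of $g$ at the endpoints and midpoint of this subinterval is at least $g''(s)/(16eD^2)$ and at most $2\eta$. Thus $g''\le87D^2\eta$ on $[0,1]$.

By the mean value theorem, $|g'|\le\eta$ somewhere in $[0,1]$. Therefore
$$|\nabla L(z)\cdot u|\le90D^2\eta,\qquad u^\top\nabla^2L(z)u\le90D^2\eta.$$
The same bounds hold for $u=w'-z$.

Now $y-z=(1+\beta)(w-z)-\beta(w'-z)$. By the triangle inequality, for $u=y-z$ the two quantities are at most $270D^2\eta$ and $810D^2\eta$. Taylor's formula and (4) give
$$L(y)-L(z)\le270D^2\eta+405D^2\eta\,e^{\|y-z\|}.\qquad∎$$

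### 5.4 Proof of Theorem 9

Let $w^*$ minimize $L$ on $\mathcal W$, and put $E(w)=L(w)-L(w^*)$. By induction $w_j,v_j\in\mathcal W$, so $y_j\in\mathcal W_j\subseteq\mathcal W$. Let $\hat w_j$ minimize $F_j$ on $\mathcal W_j$, and let $m_j=\|\hat w_j-y_j\|$.

**Step 1: The inner loop.** Write $F=F_j$ and $H=\nabla^2F(w)$. For $\|u\|\le1$, integrating (4) gives
$$\tfrac14u^\top Hu\le F(w+u)-F(w)-\nabla F(w)\cdot u\le\tfrac34u^\top Hu.$$
Let $z$ minimize $F$ on $\mathcal C$, and put $u'=(z-w)/(2\rho)$. Then $\|u'\|\le1$, and $u'/3$ is a feasible step. So the chosen step $u$ satisfies
$$F(w+u)-F(w)\le\tfrac13\Big(\nabla F(w)\cdot u'+\tfrac14u'^\top Hu'\Big)\le\frac{F(w+u')-F(w)}3\le-\frac{F(w)-F(z)}{6\rho}.\tag{5}$$

When the Newton steps stop, (5) gives $F(w)-F(z)\le\delta$. Strong convexity then gives $\|w-z\|\le\sqrt{2\delta}\le1/8$.

If $\|w-y_j\|\le\rho/2$, the constraint of radius $\rho$ is inactive at $z$, so $z=\hat w_j$. This test succeeds whenever $\rho\ge2m_j+1$. The loop therefore ends with $\rho\le4m_j+2$ and
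$$F_j(w_{j+1})\le F_j(\hat w_j)+\delta,\qquad\|w_{j+1}-\hat w_j\|\le\sqrt{2\delta}.\tag{6}$$

**Step 2: The outer loop.** Put $\Phi_j=A_jE(w_j)+\frac12\|v_j-w^*\|^2$ and $q=(1-\theta)w_j+\theta w^*\in\mathcal W_j$. We have
$$A_{j+1}E(q)\le A_jE(w_j),\qquad q-y_j=\theta(w^*-v_j),\qquad q-w_{j+1}=\theta(w^*-v_{j+1}).$$
Strong convexity gives $F_j(\hat w_j)+\frac12\|q-\hat w_j\|^2\le F_j(q)$. In particular, $A_{j+1}E(\hat w_j)\le\Phi_j$.

The set $\mathcal W_j$ has diameter $2\theta D$. Combining the strong convexity inequality with (6) therefore gives
$$\Phi_{j+1}+\frac{m_j^2}{2\theta^2}\le\Phi_j+\frac{\delta+4\theta D\sqrt{2\delta}}{\theta^2}\le\Phi_j+\frac DJ.$$
Since $\Phi_0\le D+D^2/2$, summation yields
$$E(w_j)\le\frac{2D^2}{A_j},\qquad E(\hat w_j)\le\frac{2D^2}{A_{j+1}},\qquad\sum_jm_j^2\le4\theta^2D^2.\tag{7}$$
As $A_J\ge\epsilon^{-4}\ge2D^2/\epsilon$, the output is an $\epsilon$-solution.

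**Step 3: Counting the steps.** With $w_{-1}=0$, we have $y_j=w_j+(1-\theta)(w_j-w_{j-1})$. By (7), the points $\hat w_j,w_j,w_{j-1}$ are $\eta$-solutions for $\eta=8D^2/A_{j+1}$. Lemma 10 gives
$$F_j(y_j)-F_j(\hat w_j)\le\theta^2A_{j+1}\big(L(y_j)-L(\hat w_j)\big)\le1350\,D^4e^{m_j}.$$

By (5), the run with radius $\rho$ takes $O(\rho(m_j+\log(D/\delta)))$ steps. Summing over the doubling values $\rho\le4m_j+2$, subproblem $j$ takes $O((1+m_j^2)\log(D/\delta))$ steps. By (7), the total is $O((J+\theta^2D^2)\log(D/\delta))$. Substituting $\theta$, $J$ and $\delta$ completes the proof. ∎

## 6 Summary and Open Questions

We have determined the dimension-free iteration complexity of high-accuracy logistic regression, up to powers of $\log D$ and $\log\log(1/\epsilon)$. Smoothness gives the logistic loss an exponential advantage over the hinge loss in the dependence on accuracy. The dependence on the radius remains polynomial, and second-order methods already achieve it.

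Two regimes remain open. First, Theorem 2 uses dimension $D^2$. In lower dimension it applies with $\sqrt n$ in place of $D$, giving about $n^{1/3}\Lambda^{2/3}$ rounds when $\Lambda\le n$. Is this attainable at every radius?

Second, Theorem 2 requires $\epsilon$ to be polynomially small in the width. Can higher derivatives improve on $D^{2/3}$ when the accuracy is a constant?

## A Proof of Theorem 1

Draw all values $f_i(a)\in[M]$ and $\omega_{i,a}\in[1,2]$ independently and uniformly, and write $X_i=(f_i,\omega_i)$. By averaging over the random bits, it suffices to show that a deterministic algorithm with $N-1$ rounds guesses $\chi$ with probability at most $0.6$. We first treat algorithms of width $k$.

A *query* to a layer $(f,\omega)$ is a function $q:[M]^2\to\mathbb R$, and its value is $\sum_a\omega_aq(a,f(a))$. A round is simulated by $k+1$ queries to each layer, the last of which supplies the normalizing constant.

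We let each layer answer by Gaussian elimination, which only gives the algorithm more information. The layer keeps a list of pivots $(b,f(b))$, each with a stored query that equals $1$ at that pivot and $0$ at earlier pivots. It handles a new query as follows.

1. It subtracts the unique combination of stored queries that makes the new query vanish at all existing pivots.
2. If the result vanishes on the graph of $f$, it answers $\bot$.
3. Otherwise it takes the first $b$ at which the absolute value of the result on $(b,f(b))$ is largest. It rescales the result to equal $1$ there and stores it. It answers $(b,f(b),c)$, where $c$ is the value of this stored query.

The values of the original queries can be recovered from these answers. The choice of pivot ensures $|c|\le2M$. Thus the answers lie in
$$\mathcal Y=\{\bot\}\cup\big([M]^2\times[-2M,2M]\big),$$
which has total mass at most $5M^3$ under counting measure times Lebesgue measure.

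**Lemma 11.** *For every deterministic adaptive strategy making $K$ queries to one layer, the answer sequence $y\in\mathcal Y^K$ has, given $f$, a density of the form $\pi(f,q,y)\le1$. Here $q$ is the sequence of queries made along $y$, and the function $\pi$ does not depend on the strategy.*

*Proof.* Fix $f$ and the discrete part of $y$, with distinct pivots $b_1,\dots,b_s$. Given $f$, the discrete part of each answer is determined by the queries so far and the earlier answers. Along sequences consistent with the fixed discrete part, the real answers satisfy
$$c_j=\omega_{b_j}+\sum_{a\notin\{b_1,\dots,b_j\}}\gamma_{ja}(c_1,\dots,c_{j-1})\,\omega_a,\tag{8}$$
where $\gamma_{ja}$ is the $j$th stored query evaluated at $(a,f(a))$. Define $\gamma_{ja}=0$ after an inconsistent prefix.

Replacing $\omega_{b_j}$ by $c_j$ shifts one coordinate by a measurable function of the others. Doing so for $j=1,\dots,s$ is therefore a bijection of $\mathbb R^M$ that preserves Lebesgue measure.

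It follows that the density at a consistent $y$ is the volume of the set of nonpivot weights in $[1,2]^{M-s}$ for which the solution of (8) has all pivot weights in $[1,2]$. At an inconsistent $y$ the density is zero. In both cases it is at most $1$ and depends only on $f$, $q$ and $y$. ∎

By Bayes' rule, the posterior of $f$ is $\nu\propto\pi(\cdot,q,y)$. Mutual information is at most the expected relative entropy to any fixed distribution. Comparing with the uniform distribution on $\mathcal Y^K$, where $K\le N(k+1)$, gives
$$I(f;y)\le S:=N(k+1)\log(5M^3).$$
Let $\nu_a$ be the posterior of $f(a)$, and let $U$ be uniform on $[M]$. The prior is a product measure, so $\sum_a\mathbf E\,\mathrm{KL}(\nu_a\|U)\le S$. Pinsker's and Jensen's inequalities give
$$\mathbf E\,\frac1M\sum_a\mathrm{TV}(\nu_a,U)\le\sqrt{\frac S{2M}}\le\frac1{10N}.\tag{9}$$

Let $\Pi_t$ consist of all answers in the first $t$ rounds. For $0\le t<N$, define
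$$V_t=\big(\Pi_t,(X_i)_{i\ne t+1}\big),\qquad\tau_t=\mathbf E\,\mathrm{TV}\big(\mathrm{Law}(a_{t+1}\mid V_t),U\big).$$
Clearly $\tau_0=0$.

Let $t\ge1$. Once the other layers are fixed, the algorithm is a deterministic strategy against layer $t+1$. So the law of $f_{t+1}$ given $V_t$ is the posterior $\nu$ determined by that layer's queries and answers in the first $t$ rounds, and (9) holds for it. Since $V_t$ determines $a_t$,
$$\tau_t=\mathbf E\,\mathrm{TV}(\nu_{a_t},U).$$

Those queries are determined by $\Pi_{t-1}$, and their answers are then determined by $X_{t+1}$. Hence $\nu$ is a function of $V_{t-1}$. Conditional on $V_{t-1}$, replacing $a_t$ by a uniform index changes the expectation of a $[0,1]$-valued function by at most $\mathrm{TV}(\mathrm{Law}(a_t\mid V_{t-1}),U)$. With (9), this gives
$$\tau_t\le\tau_{t-1}+\frac1{10N}.$$
Thus $\tau_{N-1}\le0.1$. The output is a function of $V_{N-1}$ and $M$ is even, so the output equals $(-1)^{a_N}$ with probability at most $0.6$.

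For streaming algorithms, list the examples with their unnormalized weights: first $\mu_0$, then layers $N,N-1,\dots,1$. The query to a layer is now the memory content on entering it, and the answer is the content on leaving it. There are $2^k$ possible answers per pass.

The conclusion of Lemma 11 holds with $\pi(f,q,y)$ equal to the probability, over $\omega$, that the layer maps every entering content in $q$ to the corresponding content in $y$. Hence $I(f;y)\le Nk\log2\le S$. The queries to layer $t+1$ in the first $t$ passes are determined by $\Pi_{t-1}$ and $X_{t+2},\dots,X_N$. So $\nu$ is again a function of $V_{t-1}$, and the same induction applies. ∎
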